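# How smooth must a score be for multiway empirical likelihood?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified multiway empirical likelihood of Chiang, Matsushita and Otsu is computed by re-estimating a parameter with a row, a column, or both deleted. We determine how much smoothness this requires of a regression M-estimator with a bounded monotone score $\psi$, bounded regressors and smooth error densities. If $\int\{\psi(y+t)-\psi(y)\}^2dy=o(t^{4/3})$, the corrected variance estimator behaves as it does for a sample mean at every degree of degeneracy. A chi-square limit follows under a Gaussian-regime condition on the influence function. For scores that are constant outside a bounded interval, the smoothness condition is also necessary, already for independent normal data. For truncated $L^p$ scores it reads $p>7/6$. With $K$ index sets, the critical exponent for the corrected variance is $2K/(K+1)$. For quantile regression under non-degenerate clustering we derive the limit law of the corrected variance. That law has negative mean for the median in a balanced Gaussian random effect model. Finally, we give a bandwidth-free statistic whose chi-square limit needs no smoothness of the score.

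## 1. Introduction

When data are indexed by rows and columns, the rate of an estimator depends on the unknown strength of the row and column effects. Chiang, Matsushita and Otsu (2021), hereafter CMO, address this with a multiway empirical likelihood (MEL) built from estimates that leave out one row or one column. These deletions count the noise in each cell twice. CMO remove the excess by also deleting a row and a column together, and they obtain chi-square limits for means and for logistic regression. The construction needs only a routine that recomputes the estimator. It is therefore especially attractive for quantile regression, where a sandwich formula requires a density estimate.

Classical theory does not say whether such a use is safe. The delete-one jackknife fails for the median (Miller, 1974; Efron, 1982), but deleting many observations at a time restores consistency (Shao and Wu, 1989; Shi, 1991). Every deletion in MEL removes many observations. On the other hand, the correction is a second difference, designed to isolate a single cell.

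This paper shows that the answer is governed by
$$\omega(t)=\int\{\psi(y+t)-\psi(y)\}^2dy,$$
where $\psi$ is the score. For bounded monotone scores, under the regularity conditions of Section 2, we prove the following.

1. The uncorrected jackknife variance behaves as it does for a mean, even if $\psi$ has jumps.
2. The corrected variance does so if $\omega(t)=o(t^{4/3})$. If this condition fails and $\psi$ is constant outside a bounded interval, then for independent normal data the probability of a negative corrected variance does not vanish.
3. For quantile regression under non-degenerate clustering, a Gaussian process enters the limits of both the corrected variance and the mean of the pseudo values. For a sample quantile, even the unmodified MEL statistic loses its chi-square limit.
4. A statistic that uses only single deletions and the fitted scores has a chi-square limit for every such $\psi$, under the Gaussian-regime condition in Assumption 2.

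The exponent has a short explanation. In an independent $N\times N$ array the estimator has variance of order $N^{-2}$, and deleting a row moves it by about $N^{-3/2}$. The roughness of the empirical score over that distance adds a term of order $\omega(N^{-3/2})$ to the sum of squared second differences. The two orders agree when $\omega(t)=t^{4/3}$. With $K$ index sets the exponent becomes $2K/(K+1)$. Its formal value at $K=1$ is one, which the median just misses.

To our knowledge, the row-and-column correction has not been analyzed for nonsmooth estimators. MacKinnon, Nielsen and Webb (2024) study two-way jackknives for least squares, and Hounyo and Lin (2026) develop a sandwich estimator for two-way clustered quantile regression. The closest negative result is that of Arellano, Higgins and Weidner (2026). They show that delete-one jackknife bias correction fails, and can inflate the variance, in fixed effect quantile regression. Local Gaussian processes like ours appear in Bahadur–Kiefer expansions (Kiefer, 1967; Arcones, 1996), on the scale of the estimation error. We need them on a much finer scale, around the estimator itself, and without logarithmic loss. For this we use a local limit argument in the style of Stone (1965).

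Section 2 treats two-way data. Section 3 gives the repaired statistic and the extension to $K$ index sets. Section 4 works out a random effect example. The proofs are collected in the Appendix.

## 2. Benchmark case: Two-way M-estimation

### 2.1. First-order asymptotic theory

Consider observations
$$(Y_{ij},X_{ij})=\tau(U_{i0},U_{0j},U_{ij})\in\mathbb R\times\mathbb R^d,\qquad i\le N,\ j\le M,$$
where the shocks are i.i.d. uniform and $\tau$ may vary with $(N,M)$. Put $n=N+M$ and $T=NM$. We write $c$ for a cell and $v$ for an entity, meaning a row or a column. Let $\mathcal U$ be the $\sigma$-field generated by the shared shocks $U_{i0},U_{0j}$.

Fix a convex loss $\rho$ with right derivative $\psi$. The parameter $\theta$ satisfies $E[X_c\psi(Y_c-X_c'\theta)]=0$. A *deletion set* $B$ contains at most one entity from each index set. Let $P_B$ be the average over the cells that avoid $B$, and let $P=P_\emptyset$. Define
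$$\hat\theta(B)\in\arg\min_b P_B\,\rho(Y-X'b),\qquad \hat\theta=\hat\theta(\emptyset),\qquad u(B)=\hat\theta(B)-\hat\theta .$$
For a function $g$ of deletion sets, let $\Delta_Ag=\sum_{B\subset A}(-1)^{|B|}g(B)$. The jackknife variance, the corrected variance and the jackknife bias term are
$$\hat\Sigma=\sum_vu(v)u(v)',\qquad \tilde\Sigma=\sum_{A\ne\emptyset}(-1)^{|A|+1}(\Delta_Au)(\Delta_Au)',\qquad \hat\beta=\sum_vu(v). \tag{2.1}$$
The MEL statistic $\ell(\theta)$ and the modified statistic $\ell^m(\theta)$ equal $2\sup_\lambda\sum_v\log(1+\lambda'V_v)$, computed respectively from
$$V_v=\hat\theta-\theta-(n-1)u(v),\qquad V_v^m=\hat\Sigma^{1/2}\tilde\Sigma^{-1/2}(\hat\theta-\theta)-(n-1)u(v).$$
We set $\ell^m=\infty$ when $\tilde\Sigma$ is not positive definite.

**Remark 1.** CMO's adjustment for a set $A$ with $|A|\ge2$ is
$$Q_A=\{1+O(n^{-1})\}\Big\{(n-|A|)\Delta_Au+\sum_{v\in A}\Delta_{A\setminus v}u\Big\}.$$
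Their variance estimator for $\hat\theta$ therefore differs from $\tilde\Sigma$ by $O(n^{-1/2})\sum_A|\Delta_Au|^2$. By Lemma 4 this is negligible in all our statements, which thus apply to their statistic as well.

Below, $C$ and $c_0$ denote positive constants that do not depend on $n$.

**Assumption 1.**

(i) $N\asymp M$, $|X_c|\le C$, and $\psi$ is bounded.

(ii) Given $\mathcal U$ and $X_c$, the error $Y_c-X_c'\theta$ has a density $f_c$. This density and its first two derivatives are bounded by $C$.

(iii) The eigenvalues of $H=E[X_cX_c'\int f_c\,d\psi]$ and of $E[\operatorname{Var}\{X_c\psi(Y_c-X_c'\theta)\mid\mathcal U\}]$ are at least $c_0$.

Let $Z_c(b)=H^{-1}X_c\psi(Y_c-X_c'b)$, so that $Z_c(\theta)$ is the influence function. Put
$$\Sigma_n=\operatorname{Var}\{PZ(\theta)\},\qquad s^2=\operatorname{tr}\Sigma_n,\qquad u^0(B)=(P_B-P)Z(\theta).$$
Let $\hat\Sigma^0$ and $\tilde\Sigma^0$ be given by (2.1) with $u^0$ in place of $u$. They are the estimators that would be used for the mean of the influence function.

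Write $E[Z_c(\theta)\mid\mathcal U]=\sum_kL_{k,c}+W_c$, where $L_{k,c}$ is the conditional mean of $Z_c(\theta)$ given the shock of the $k$th entity of $c$.

**Assumption 2.** $\lambda_{\min}(\Sigma_n)\ge c_0s^2$, $E|PW|^2=o(s^2)$, and $\sum_kE|L_{k,c}|^4=o(n^3s^4)$.

**Remark 2.** Assumption 1 allows $s^2$ to have any order between $T^{-1}$ and $n^{-1}$, and it allows non-Gaussian limits. Assumption 2 is used only for chi-square limits. Its second condition corresponds to Assumption 1(iii) of CMO, and its third is a Lyapunov condition. It holds for independent cells, and for fixed $\tau$ whenever $\sum_k\operatorname{Var}(L_{k,c})$ is nonsingular.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) $\hat\theta-\theta=PZ(\theta)+o_p(s)$ and $\hat\Sigma=\hat\Sigma^0+o_p(s^2)$.*

*(ii) Suppose either that $\omega(t)=o(t^{4/3})$ as $t\downarrow0$, or that $\psi$ is continuous and $ns^2\ge c_0$. Then $\tilde\Sigma=\tilde\Sigma^0+o_p(s^2)$ and $\hat\beta=o_p(s)$. If Assumption 2 also holds, then $\ell^m(\theta)\overset d\to\chi^2_d$.*

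### 2.2. Necessity of the smoothness condition

The condition on $\omega$ cannot be weakened, even for a single given score.

**Theorem 2.** *Let $\psi$ take both signs and be constant outside a bounded interval. Let $X_c=1$, let the $Y_c$ be i.i.d. standard normal, and let $N=M$. The following are equivalent:*

*(a) $\omega(t)=o(t^{4/3})$;*

*(b) $\tilde\Sigma/\Sigma_n\overset p\to1$;*

*(c) $\ell^m(\theta)\overset d\to\chi^2_1$.*

*If (a) fails, then $\limsup_n\Pr(\tilde\Sigma<0)>0$.*

**Remark 3.** Consider the truncated $L^p$ score $\psi(y)=\operatorname{sign}(y)\min(|y|,1)^{p-1}$ with $1\le p\le2$. Condition (a) holds exactly when $p>7/6$. For $p\le7/6$, the proof shows that
$$N^{3p-7/2}(1-\tilde\Sigma/\Sigma_n)$$
converges in law to a positive quadratic functional of fractional Brownian motion with Hurst index $p-1/2$. Thus $\tilde\Sigma/\Sigma_n$ has a random limit at $p=7/6$. For the median it diverges to $-\infty$ at rate $\sqrt N$.

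### 2.3. Quantile regression

Under non-degenerate clustering, Theorem 1 requires only continuity of $\psi$. We now describe the effect of a jump.

Let $\psi(y)=q-1\{y<0\}$ with $0<q<1$. Let $\tau$ be fixed, and let $(N,M)/n\to(\pi_1,\pi_2)$. Denote by $\mu_k$ the law of $-L_{k,c}/\pi_k$. Let $\mathbb G$ be the continuous centered Gaussian process on $\mathbb R^d$ with
$$E[\mathbb G(z)\mathbb G(\tilde z)']=\tfrac12H^{-1}E\big[X_cX_c'f_c(0)\{|X_c'z|+|X_c'\tilde z|-|X_c'(z-\tilde z)|\}\big]H^{-1}. \tag{2.2}$$
For a function $G$ with $G(0)=0$, put $DG(a_1,a_2)=G(a_1+a_2)-G(a_1)-G(a_2)$ and
$$\mathcal Q(G)=\int(DG)(DG)'\,d\Big(\bigotimes_k\mu_k\Big),\qquad \mathcal B(G)=\sum_k\pi_k\int G\,d\mu_k. \tag{2.3}$$

**Theorem 3.** *In this setting, suppose Assumption 1 holds and $\Sigma=\sum_k\operatorname{Var}(L_{k,c})/\pi_k$ is nonsingular. Let $\zeta\sim N(0,\Sigma)$ be independent of $\mathbb G$, and put $\beta=(\pi_1\pi_2)^{-1/2}\mathcal B(\mathbb G)$. Then*
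$$\big(\sqrt n(\hat\theta-\theta),\ \sqrt n\hat\beta,\ n\hat\Sigma,\ n\tilde\Sigma\big)\overset d\to\big(\zeta,\ \beta,\ \Sigma,\ \Sigma-\mathcal Q(\mathbb G)\big),$$
*and $\ell(\theta)\overset d\to(\zeta-\beta)'\Sigma^{-1}(\zeta-\beta)$.*

**Remark 4.** For a mean, $\hat\beta=0$, and the correction is negligible in this regime. For a quantile, both can matter at first order. This contradicts no theorem of CMO, whose estimators are smooth. Their version for estimating equations is also unaffected when evaluated at a fully specified $\theta$, because it then concerns a mean.

## 3. Generalizations

### 3.1. Arbitrary bounded monotone scores

Single deletions remain reliable for nonsmooth scores, so they can be used to estimate $H^{-1}$. The correction can then be computed from the fitted scores. Define
$$x(B)=(P_B-P)X\psi(Y-X'\hat\theta),\qquad \hat J=\Big\{\sum_vu(v)x(v)'\Big\}\Big\{\sum_vx(v)x(v)'\Big\}^{-1},$$
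$$\Sigma^\dagger=\hat J\Big\{\sum_{A\neq\emptyset}(-1)^{|A|+1}(\Delta_Ax)(\Delta_Ax)'\Big\}\hat J'.$$
Let $\ell^\dagger(\theta)$ be the empirical likelihood statistic for the recentered values
$$V_v^\dagger=\hat\Sigma^{1/2}(\Sigma^\dagger)^{-1/2}(\hat\theta-\theta)-(n-1)\{u(v)-\hat\beta/n\}.$$

**Theorem 4.** *Under Assumptions 1 and 2, $\hat J=H^{-1}+o_p(1)$, $\Sigma^\dagger=\Sigma_n+o_p(s^2)$, and $\ell^\dagger(\theta)\overset d\to\chi^2_d$.*

The statistic needs no bandwidth, and it requires $N+M$ refits instead of about $NM$. For a subvector of $\theta$, use the corresponding coordinates of $u$ and blocks of $\hat\Sigma$ and $\Sigma^\dagger$. The proof is unchanged. Estimating the slope of a nonsmooth estimating function by regression on perturbations is an idea of Zeng and Lin (2008). Here the deletions supply the perturbations.

### 3.2. Multiway data

Now let there be a fixed number $K\ge2$ of index sets, of comparable sizes $N_1,\dots,N_K$. Put $n=\sum_kN_k$ and $T=\prod_kN_k$. The observation in cell $c$ is a function $\tau$ of independent shocks, one for each nonempty subset of the entities of $c$. The $\sigma$-field $\mathcal U$ is generated by all shocks except those attached to entire cells.

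All definitions carry over, with $\pi_k=\lim N_k/n$ and
$$DG(a_1,\dots,a_K)=\sum_{J\subset\{1,\dots,K\}}(-1)^{|J|}G\Big(\sum_{k\in J}a_k\Big).$$
In Assumption 1(ii) we now require $K$ bounded derivatives. For $K=3$, (2.1) is CMO's three-way correction, up to Remark 1.

**Theorem 5.** *Let $\gamma=2K/(K+1)$.*

*(i) Theorems 1 and 4 hold with $4/3$ replaced by $\gamma$.*

*(ii) In the setting of Theorem 2 with $N_1=\dots=N_K$, we have $\tilde\Sigma/\Sigma_n\overset p\to1$ if and only if $\omega(t)=o(t^\gamma)$. For even $K$, all of Theorem 2 holds with exponent $\gamma$.*

*(iii) In the setting of Theorem 3, $n\tilde\Sigma\overset d\to\Sigma-(-1)^K\mathcal Q(\mathbb G)$.*

For truncated $L^p$ scores, the condition becomes $p>(3K+1)/(2K+2)$. The spurious term lowers the variance estimate when $K$ is even and raises it when $K$ is odd.

## 4. Illustration: Random effect model

We evaluate Theorem 3 analytically in the first simulation design of CMO, with the median in place of the mean. Let $N=M$ and
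$$Y_{ij}=\theta+a_i+b_j+\varepsilon_{ij},$$
with independent $a_i,b_j\sim N(0,\sigma^2)$ and $\varepsilon_{ij}\sim N(0,1)$, where $\sigma>0$. Let $F_1,F_2$ be independent copies of $|\Phi(a_1/\sqrt{1+\sigma^2})-1/2|$, and put
$$\kappa=E\min(F_1,F_2)/EF_1^2 .$$

Here $\mathbb G$ is two-sided Brownian motion with variance $|z|/H$. Each $\mu_k$ is symmetric with absolute value distributed as $2F_1/H$, and $\Sigma=4EF_1^2/H^2$. Moreover,
$$\operatorname{Var}\{D\mathbb G(z_1,z_2)\}=\frac{2\min(|z_1|,|z_2|)}H,\qquad \operatorname{Var}\{\mathcal B(\mathbb G)\}=\frac2H\int_0^\infty\mu_1\{(z,\infty)\}^2dz .$$
These give $E\mathcal Q(\mathbb G)=\operatorname{Var}(\beta)=\kappa\Sigma$.

Next,
$$E\min(F_1,F_2)=\int_0^{1/2}\Pr(F_1>z)^2dz\ \ge\ 2(EF_1)^2\ \ge\ \frac4\pi EF_1^2 .$$
For the last step, note that $F_1$ is an increasing concave function of $|a_1|$ that vanishes at zero. The mean-zero difference $F_1/EF_1-|a_1|/E|a_1|$ therefore changes sign once, from positive to negative. Multiplying it by the increasing sum of the same two terms gives $EF_1^2/(EF_1)^2\le\pi/2$.

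Hence $\kappa\ge4/\pi$ for every $\sigma>0$. The limit of $n\tilde\Sigma$ has mean $(1-\kappa)\Sigma<0$. Also $\ell(\theta)\overset d\to(1+\kappa)\chi_1^2$, so the nominal 95% MEL interval has limiting coverage below 81%. By Theorem 4, the interval based on $\ell^\dagger$ has limiting coverage 95% for every $\sigma\ge0$.

## Appendix A. Mathematical appendix

We work with general $K\ge2$ throughout. Each proof therefore includes the corresponding part of Theorem 5.

### A.1. Preliminary lemmas

Assumption 1 is in force. Let
$$m_c(b)=E[Z_c(b)\mid\mathcal U],\qquad \xi_c=Z_c-m_c,\qquad \Omega=E[\xi_c(\theta)\xi_c(\theta)'].$$
Given $\mathcal U$, the processes $\xi_c$ are independent and centered. The derivative of $t\mapsto\int\psi(y-t)f_c(y)dy$ is $-\int f_c(y+t)d\psi(y)$. Hence $m_c$ has $K+1$ bounded derivatives, and $E\nabla m_c(\theta)=-I$.

We have $c_0/T\le s^2\le C/n$. Let $\delta$ be any sequence with $\delta\asymp s/\sqrt n$, so that $c_0T^{-3/4}\le\delta\le C/n$.

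Since $\psi$ is monotone, $\omega$ is superadditive. By Minkowski's inequality, $\sqrt\omega$ is subadditive. For $0<\epsilon\le1\le R$ we obtain
$$\omega(\epsilon t)\le2\epsilon\,\omega(t),\qquad \omega(Rt)\le4R^2\omega(t),\qquad c_0\min(t^2,1)\le\omega(t)\le Ct. \tag{A.1}$$
Integrating increments of length $2t$ over $[y-t,y]$ gives
$$\sup_y\{\psi(y+t)-\psi(y)\}^2\le\omega(2t)/t\le4\omega(t)/t. \tag{A.2}$$
Put $\omega_n=\omega(\delta)$ and $\bar\omega_n=\sum_{k\ge0}4^{-k}\omega(2^k\delta)$. By (A.1),
$$c_0\delta^2\log n\le\bar\omega_n\le C\min(\delta,\ \omega_n\log n). \tag{A.3}$$

For a function $g$ on deletion sets of size at most $j$, define
$$\|g\|_j^2=\sum_{|A|\le j}|\Delta_Ag|^2,\qquad \langle g\rangle_j^2=\max_{i\le j}\ \operatorname*{avg}_{|B|=i}|g(B)|^2.$$

**Lemma 1.** *(i) For pointwise products, $\|gh\|_j\le C\|g\|_j\|h\|_j$. Also $\max_B|g(B)|\le C\|g\|_j$ and $\|g\|_j^2\le Cn^j\langle g\rangle_j^2$. If $g(\emptyset)=0$, then $\langle g\rangle_j^2\le C\|g\|_j^2/n$.*

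*(ii) If $g_c$ is a fixed square integrable function of the shocks of $c$, then*
$$E\|(P_\cdot-P)g\|_K^2\le CE|Pg-Eg_c|^2\le CE|g_c|^2/n.$$

*Proof.* (i) Möbius inversion gives $g(B)=\sum_{A\subset B}(-1)^{|A|}\Delta_Ag$. Hence $\Delta_A(gh)$ is a signed sum of at most $3^K$ products $\Delta_{A_1}g\,\Delta_{A_2}h$ with $A_1\cup A_2=A$. Each pair $(A_1,A_2)$ determines $A$, which proves the first bound. The others follow from the two inversion formulas, since a set of size $i$ lies in $O(n^{j-i})$ sets of size $j$.

(ii) Suppose $A$ consists of one entity from each index set $k\in J$. We call $J$ the type of $A$. Let $\bar g_B$ be the average of $g$ over the cells that *contain* $B$. Direct calculation gives
$$\Delta_A(P_\cdot g)=\prod_{k\in J}(N_k-1)^{-1}\sum_{B\subset A}(-1)^{|A\setminus B|}\bar g_B. \tag{A.4}$$
Take the Hoeffding decomposition of $g_c-Eg_c$ into uncorrelated components indexed by nonempty $J'\subset\{1,\dots,K\}$, with total variances $\sigma^2_{J'}$. Component $J'$ contributes $\sigma_{J'}^2/\prod_{k\in J'}N_k$ to $E|Pg-Eg_c|^2$. Its contribution to the expected sum of squares of (A.4) over type $J$ is zero unless $J\subset J'$. In that case it is the same quantity multiplied by $\prod_{k\in J}N_k/(N_k-1)$. ∎

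**Lemma 2.** *Let $S$ be a fixed set of cells.*

*(i) For $\mathcal U$-measurable $t$ and $h>0$,*
$$E\Big[\sup_{|b-t|\le h}\Big|\sum_{c\in S}\{\xi_c(b)-\xi_c(t)\}\Big|^2\ \Big|\ \mathcal U\Big]\le C|S|\omega(h).$$

*(ii) Let $a>0$ and $T^{-1}\le h\le1$. With conditional probability at least $1-T^{-a}$, for all $b,\tilde b$ within distance one of $\theta$,*
$$\Big|\sum_{c\in S}\{\xi_c(b)-\xi_c(\tilde b)\}\Big|\le C_a\log T\,\{(|S|+h^{-1})\omega(h)\}^{1/2}(1+|b-\tilde b|/h).$$

*Proof.* (i) By monotonicity of $\psi$, the coordinates of $Z(b)-Z(t)$ form VC-subgraph classes of bounded index (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). They have the envelope
$$C\{\psi(Y-X't+Ch)-\psi(Y-X't-Ch)\},$$
whose conditional second moment is at most $C\omega(h)$. For such classes, the expected squared supremum of an independent centered sum is at most a constant times the sum of the second moments of the envelopes. This is their Theorem 2.14.1, whose proof does not use identical distributions.

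(ii) By subdividing segments, we may take $|b-\tilde b|\le h$. The summands then have variance at most $C\omega(h)$. By (A.2) they are bounded by $C\{\omega(h)/h\}^{1/2}$. Bernstein's inequality and a union bound prove the claim on a grid of mesh $T^{-3}$. The error from rounding to the grid is at most $CT^{-2}$ plus a sum of envelopes as in (i), with radius $CT^{-3}$. That sum has mean $O(T^{-2})$, and Bernstein's inequality bounds it in the same way. ∎

We record three consequences. First, Lemmas 1 and 2 give
$$\sup_{|b-\theta|\le1}|P\xi(b)|=O_p(T^{-1/2}),\qquad Pm(\theta)=O_p(s),\qquad \nabla Pm(\theta)=-I+O_p(n^{-1/2}).$$
Also $|P_BZ(b)-PZ(b)|\le C/n$. The vector $-HP_BZ(b)$ is a subgradient of the convex objective. If it points outward everywhere on a sphere around $\theta$, all minimizers lie within that sphere. Hence
$$\hat\theta-\theta=O_p(s),\qquad \max_B|\hat\theta(B)-\theta|=O_p(n^{-1/2}). \tag{A.5}$$

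Second, the responses have a joint density given $\mathcal U$ and the regressors. So, almost surely, no $b$ places more than $d$ residuals in the countable set of jumps of $\psi$. The optimality condition and (A.2) then give
$$\max_B|P_BZ(\hat\theta(B))|\le CT^{-1}(\omega_n/\delta)^{1/2}. \tag{A.6}$$
The right side is both $O(1/T)$ and $o(\sqrt{\omega_n/T})$.

Third, Lemma 2(i) gives $P\xi(\hat\theta)-P\xi(\theta)=o_p(T^{-1/2})$. Therefore
$$\hat\theta-\theta=PZ(\theta)+o_p(s). \tag{A.7}$$

The next lemma controls the empirical process around the random point $\hat\theta$. Define
$$G_{n,t}(z)=(T/\omega_n)^{1/2}\{P\xi(t+\delta z)-P\xi(t)\},\qquad G_n=G_{n,\hat\theta},$$
$$C_n(z,\tilde z)=\omega_n^{-1}E\big[\{Z_c(\theta+\delta z)-Z_c(\theta)\}\{Z_c(\theta+\delta\tilde z)-Z_c(\theta)\}'\big].$$

**Lemma 3.** *(i) $\sup_z|G_n(z)|/(1+|z|)=O_p(\sqrt{\bar\omega_n/\omega_n})$, and $G_n$ is asymptotically equicontinuous on compact sets.*

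*(ii) Suppose $\tau$ is fixed, $\delta^2=o(\omega_n)$, and $C_n$ converges pointwise. Then $G_n$ converges in law, locally uniformly, to a continuous centered Gaussian process $\mathbb G$ with covariance $\lim C_n$. It is asymptotically independent of $(\hat\theta-\theta)/s$.*

*Proof.* **Step 1.** We first locate $\hat\theta$ on a fine grid. Split the cells into two halves according to their first index. Call $\mathcal U$ *good* if the following are at most $n^{-2/5}$ in norm: $Pm(\theta)$; $\nabla Pm(\theta)+I$; and, on each half, the average of $\operatorname{Var}\{\xi_c(\theta)\mid\mathcal U\}-\Omega$. This has probability tending to one, and we condition on a good $\mathcal U$. By the contraction principle, $Pm$ has a zero $\theta^*=\theta+O(n^{-2/5})$.

Put $w=T^{-7/8}=o(\delta)$ and $\varrho=w\sqrt T\to0$. Apply Lemma 2(ii) with $h=1$ and with $h=w$, and apply Hoeffding's inequality to $P\xi(\theta)$. With the convexity argument above and (A.6), this gives an event of conditional probability at least $1-T^{-d}$ on which $\hat\theta-\theta=O(n^{-2/5})$ and
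$$PZ(t)=\hat\theta-t+o(w+|\hat\theta-t|)\quad\text{uniformly in }|t-\theta|\le n^{-1/3}. \tag{A.8}$$
Taking $t=\theta^*$ shows that $\sqrt T(\hat\theta-\theta^*)=O_p(1)$.

Let $\hat t$ be the point of the grid $\theta^*+w\mathbb Z^d$ with $\hat\theta\in\hat t+w[0,1)^d$. At most $C_R\varrho^{-d}$ grid points lie within $R/\sqrt T$ of $\theta^*$. Below, $t$ ranges over these points.

**Step 2.** We transfer bounds from $t$ to $\hat t$. Let $S_t=\sqrt T\,PZ(t)$. Let $\Lambda_t$ be a fixed linear combination of the coordinates of $G_{n,t}$ at finitely many points. Suppose $g(y)=\int\check g(\eta)e^{\mathrm i\eta'y}d\eta$ is integrable, with $\check g$ continuous and compactly supported. Then
$$\varrho^{-d}E[g(S_t/\varrho)e^{\mathrm i\Lambda_t}\mid\mathcal U]=\int\check g(\varrho\eta)\,E[e^{\mathrm i\eta'S_t+\mathrm i\Lambda_t}\mid\mathcal U]\,d\eta. \tag{A.9}$$
On the support of the integrand, each independent summand of $\eta'S_t+\Lambda_t$ is $O\{(Tw)^{-1}+(T\delta)^{-1/2}\}=o(1)$, by (A.2). The modulus of the characteristic function is therefore at most
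$$\exp\{-\operatorname{Var}(\eta'S_t+\Lambda_t\mid\mathcal U)/4\}\le Ce^{-c_0|\eta|^2}.$$
With $\Lambda_t=0$, the same bound holds after conditioning also on either half of the cells. Choose $g\ge0$ to dominate the indicator of a ball. This yields
$$\Pr\{|PZ(t)|\le Cw\mid\mathcal U,\text{ one half}\}\le C'\varrho^d.$$

By (A.8), $\hat t=t$ implies $|PZ(t)|\le Cw$. Let $E_t$ be events determined by $\mathcal U$ and one half of the cells. Summing over $t$ gives
$$\Pr(E_{\hat t}\mid\mathcal U)\le\Pr(\sqrt T|\hat t-\theta^*|>R\mid\mathcal U)+C_R\max_t\Pr(E_t\mid\mathcal U)+o(1). \tag{A.10}$$

Write $G_{n,t}$ as the sum of its two halves. Applying Lemma 2(i) on the balls $|z|\le2^k$ shows that the weighted supremum of each half has second moment at most $C\bar\omega_n/\omega_n$.

Each half is also asymptotically equicontinuous on compact sets, along any sequence of centers $t$. Indeed, its summands are uniformly $o(1)$. Its increments have variance at most $C|z-\tilde z|$ locally, by (A.1). Its classes are VC-subgraph, with envelopes whose second moments have bounded sum. These facts verify the conditions of Theorem 2.11.1 of van der Vaart and Wellner (1996).

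Inequality (A.10) transfers both properties to $G_{n,\hat t}$. Since $|\hat\theta-\hat t|=o(\delta)$, they hold for $G_n$, and $G_n-G_{n,\hat t}\to0$ locally uniformly in probability. This proves (i).

**Step 3.** It remains to identify the limit. Increments of $Z_c$ over a distance $O(\delta)$ have conditional absolute mean $O(\delta)$. Thus
$$\operatorname{Cov}(S_t,\Lambda_t\mid\mathcal U)=O(\delta/\sqrt{\omega_n})\to0,$$
and centering does not affect the limiting covariance of $G_{n,t}$. Because $f_c$ is Lipschitz, moving the center from $t$ to $\theta$ changes the normalized second moments by $O(|t-\theta|)$. By Lemma 1(ii), their average over cells is $C_n+o_p(1)$. We add this last convergence, at the finitely many points in question, to the definition of a good $\mathcal U$.

Suppose $\sqrt T(t-\theta^*)\to y$. Lindeberg's theorem shows that $(S_t,\Lambda_t)$ converges to an independent pair $(S,\Lambda)$. Here $S\sim N(-y,\Omega)$, and $\Lambda$ is the corresponding functional of $\mathbb G$. By dominated convergence, (A.9) tends to
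$$p_\Omega(y)\,Ee^{\mathrm i\Lambda}\int g,$$
where $p_\Omega$ is the $N(0,\Omega)$ density. The sequence of centers was arbitrary, so the convergence is uniform in $t$.

The indicator of a cube can be bracketed by such functions $g$ with arbitrarily close integrals. The case $\Lambda_t=0$ controls the bracketing error, so the limit also holds for indicators of cubes.

By (A.8), the events $\{\hat t=t\}$ and $\{S_t/\varrho\in[0,1)^d\}$ differ with probability $o(\varrho^d)$. Summing over $t$ therefore gives a Riemann sum. For continuous compactly supported $\varphi$,
$$E[\varphi(\sqrt T(\hat t-\theta^*))e^{\mathrm i\Lambda_{\hat t}}\mid\mathcal U]\to Ee^{\mathrm i\Lambda}\int\varphi\,p_\Omega .$$
This limit factorizes and does not depend on $\mathcal U$. Since $\theta^*$ is $\mathcal U$-measurable and $s\sqrt T\ge c_0$, part (ii) follows. ∎

We can now expand all the leave-out estimators at once. Define
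$$r(B)=P\xi(\hat\theta(B))-P\xi(\hat\theta)=(\omega_n/T)^{1/2}G_n(u(B)/\delta),$$
$$e_1(B)=(P_B-P)\{Z(\hat\theta)-Z(\theta)\}.$$

**Lemma 4.** *We have $\|e_1\|_K=o_p(s)$. For $1\le j\le K$,*
$$\langle r\rangle_j^2=O_p(\bar\omega_n/T),\qquad \|u-u^0-r\|_j^2=o_p(s^2+n^j\omega_n/T).$$
*Moreover, $\|u-u^0\|_1=o_p(s)$ and $\hat\beta=\sum_vr(v)+o_p(s+n\sqrt{\omega_n/T})$.*

*Proof.* **Step 1.** We derive an exact equation for $u$. Put $\hat h=\hat\theta-\theta$ and $\Gamma_k(B)=P_B\nabla^km(\theta)/k!$. Let $\tilde m_c$ be the remainder after the Taylor polynomial of $m_c$ of degree $K$ at $\theta$. Expanding $P_BZ(\hat\theta(B))-PZ(\hat\theta)$ gives
$$u=u^0+r+e_1+e_2+e_3+F(u), \tag{A.11}$$
where
$$\begin{aligned}
e_2(B)&=(P_B-P)\{\xi(\hat\theta(B))-\xi(\hat\theta)\}-P_BZ(\hat\theta(B))+PZ(\hat\theta),\\
e_3(B)&=P_B\{\tilde m(\hat\theta(B))-\tilde m(\hat\theta)\},\\
F(g)(B)&=g(B)+\sum_{k=1}^K\Gamma_k(B)\big[(\hat h+g(B))^{\otimes k}-\hat h^{\otimes k}\big].
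\end{aligned}$$

**Step 2.** We bound the error terms. The term $e_1$ has three parts.

- For the part involving $\xi$, use (A.4) and Lemma 2(i) with $h=n^{-1/3}$. Its squared norm is $O_p(\omega(h)/T)=o_p(s^2)$.
- The Taylor polynomial contributes norm $O_p(s/\sqrt n)$, by Lemma 1(ii).
- The remainder is at most $C|\hat h|^{K+1}/n$ at every $B$. Its norm is $O_p(s/n)$, by Lemma 1(i).

Hence $\|e_1\|_K=o_p(s)$.

Each $B$ deletes $O(T/n)$ cells. Apply Lemma 2(ii) with $h=\delta$ to the full array and to each of these $O(T)$ sets of cells. With (A.5) and (A.6), we obtain, uniformly in $B$,
$$|e_2(B)|\le o_p(\sqrt{\omega_n/T})\,(1+|u(B)|/\delta),\qquad |e_3(B)|\le O_p(n^{-K/2})|u(B)|.$$
Lemma 3 gives
$$|r(B)|\le O_p(\sqrt{\bar\omega_n/T})\,(1+|u(B)|/\delta),$$
and $\sqrt{\bar\omega_n/T}=o(\delta)$. Also $|F(u)(B)|\le O_p(n^{-1/2})|u(B)|$.

Thus (A.11) implies, with probability tending to one, that $|u(B)|\le2\{|u^0(B)|+|e_1(B)|+\delta\}$ for all $B$. Lemma 1 then gives $\langle u\rangle_K=O_p(\delta)$. Substituting back,
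$$\langle r\rangle_K^2=O_p(\bar\omega_n/T),\qquad \langle e_2\rangle_K^2=o_p(\omega_n/T),\qquad \langle e_3\rangle_K^2=O_p(\delta^2/T). \tag{A.12}$$

**Step 3.** We remove the nonlinear term. Let $g_0=u^0+r+e_1+e_2+e_3$. By (A.12) and Lemma 1,
$$\|g_0\|_j^2=O_p(s^2+n^j\bar\omega_n/T)=O_p(1/n).$$
Lemma 1 also gives $\|\Gamma_1+I\|_j=O_p(n^{-1/2})$, and $\|\Gamma_k\|_j\le C$ with probability tending to one. By the product inequality, $F$ has Lipschitz constant $O_p(n^{-1/2})+C\epsilon$ on the $\|\cdot\|_j$-ball of radius $\epsilon\le1$. The same is true of its action at each single $B$, and $F(0)=0$.

The map $g\mapsto g_0+F(g)$ therefore has a fixed point of norm at most $2\|g_0\|_j$. At each $B$, this fixed point and $u(B)$ are small solutions of the same contraction equation, so they coincide. Consequently $\|F(u)\|_j=O_p(n^{-1/2})\|g_0\|_j$. Together with (A.3) and (A.12), this proves the expansion. For $j=1$ we have $n\bar\omega_n/T\le Cs^2/(T\delta)=o(s^2)$, so $\|u-u^0\|_1=o_p(s)$.

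**Step 4.** Sum (A.11) over single entities. The sums of $u^0$ and $e_1$ vanish, because $\sum_v(P_v-P)=0$. The sums of $e_2$ and $e_3$ are covered by (A.12). Finally,
$$F(u)(v)=\Pi_nu(v)+O_p(1)\Big\{|u(v)|+\sum_k|\Gamma_k(v)-\Gamma_k(\emptyset)|\Big\}|u(v)|,$$
where $\Pi_n=O_p(n^{-1/2})$ does not depend on $v$. By Cauchy–Schwarz, the last term sums to $O_p(s/\sqrt n)$. Solving for $\hat\beta$ and using (A.3) completes the proof. ∎

### A.2. Proof of Theorem 1

Part (i) follows from (A.7) and Lemma 4.

For part (ii), suppose first that $\omega(t)=o(t^\gamma)$. Since $1<\gamma<2$, dominated convergence gives $\bar\omega_n=o(\delta^\gamma)$. Also $s^2\ge c_0n^{-K}$ implies $\delta\le Cs^{1+1/K}$, that is, $\delta^\gamma\le Cs^2$. Hence $\bar\omega_n=o(s^2)$.

If instead $\psi$ is continuous, then it is uniformly continuous, and $\omega(t)=o(t)$. When $ns^2\ge c_0$, this gives $\bar\omega_n=o(\delta)=o(s^2)$ again.

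In both cases, Lemmas 1 and 4 give $\|u-u^0\|_K=o_p(s)$ and $\hat\beta=o_p(s)$. Since $\|u^0\|_K=O_p(s)$, we get $\tilde\Sigma=\tilde\Sigma^0+o_p(s^2)$.

Now impose Assumption 2. The following facts about the linear statistic are in the spirit of CMO's proofs:
$$\begin{gathered}
\Sigma_n^{-1/2}PZ(\theta)\overset d\to N(0,I),\qquad \max_v|u^0(v)|=o_p(s),\\
\tilde\Sigma^0=\Sigma_n+o_p(s^2),\qquad \hat\Sigma^0=\Sigma_n+(K-1)\Omega/T+o_p(s^2).
\end{gathered} \tag{A.13}$$

To verify them, first drop $W$ using Lemma 1(ii). Lyapunov's theorem applies to the $L_k$. It also applies to $P\xi(\theta)$ given $\mathcal U$, whose conditional variance is $\Omega/T+o_p(1/T)$. This proves the normal limit. Summing fourth moments proves the bound on the maximum.

In (A.4) with $g=\xi(\theta)$, the terms with $B\ne A$ have total sum of squares $O_p(1/(nT))$. The averages $\bar g_A$ of a given type are conditionally independent, with bounded normalized fourth moments. So each type contributes $\Omega/T+o_p(1/T)$. The $L_k$ enter only when $|A|=1$, where they contribute $\sum_k\operatorname{Var}(L_{k,c})/N_k+o_p(s^2)$. The cross products have conditional mean zero and second moment $O(s^2/(nT))$. Since $\sum_{J\ne\emptyset}(-1)^{|J|+1}=1$, (A.13) follows.

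Finally, put $\lambda=y/(ns)$ in the empirical likelihood. Uniformly for bounded $y$, we have $\max_v|\lambda'V_v^m|=o_p(1)$ and
$$2\sum_v\log(1+\lambda'V_v^m)=2y'\bar V/s-y'\hat\Sigma y/s^2+o_p(1),$$
where $\bar V=O_p(s)$ is the mean of the pseudo values. By concavity, the supremum equals
$$\bar V'\hat\Sigma^{-1}\bar V+o_p(1). \tag{A.14}$$
Here $\bar V=\hat\Sigma^{1/2}\tilde\Sigma^{-1/2}(\hat\theta-\theta)+o_p(s)$. The chi-square limit follows from (A.7) and (A.13). ∎

### A.3. Proof of Theorem 2

The following lemma is used here and for Theorem 3. Put $a_v=u^0(v)/\delta$.

**Lemma 5.** *Suppose that:*

- *$\tau$ is fixed, $N_k/n\to\pi_k$, $\bar\omega_n=O(\omega_n)$, and $C_n$ converges pointwise;*
- *the empirical law of $a_v$ over the $k$th index set converges weakly in probability to a law $\mu_k$, and $n^{-1}\sum_v|a_v|^4=O_p(1)$;*
- *either the cells depend only on their own shocks, or $Ts^2\to\infty$.*

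*Then, with the functionals (2.3),*
$$\tilde\Sigma=\tilde\Sigma^0-(-1)^K\omega_n\mathcal Q(G_n)+o_p(s^2+\omega_n),$$
$$\hat\beta=n\sqrt{\omega_n/T}\,\{\mathcal B(G_n)+o_p(1)\}+o_p(s).$$
*The pair $(\mathcal Q(G_n),\mathcal B(G_n))$ converges in law to $(\mathcal Q(\mathbb G),\mathcal B(\mathbb G))$ and is asymptotically independent of $(\hat\theta-\theta)/s$.*

*Proof.* By (A.3), $\delta^2=o(\omega_n)$, so both parts of Lemma 3 apply. In particular, $|G_n(z)|\le O_p(1)(1+|z|)$ uniformly in $z$. The last assertion follows by truncating the integrals and using the continuous mapping theorem.

By Lemma 4, we may replace $u$ by $u^0+r$ in $\tilde\Sigma$. Since $\|r\|_{K-1}^2=O_p(\omega_n/n)$, the term $r$ matters only when $|A|=K$. Möbius inversion and Lemma 4 give
$$\Big\langle B\mapsto\frac{u(B)}\delta-\sum_{v\in B}a_v\Big\rangle_K^2\le\frac C{\delta^2}\Big\{\frac{\|u-u^0\|_1^2}n+\sum_{j\ge2}\frac{\|u\|_j^2}{n^j}\Big\}=o_p(1).$$
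The linear growth of $G_n$ and the fourth moment bound let us restrict attention to bounded arguments. There, equicontinuity applies. Hence
$$\operatorname*{avg}_{A=\{v_1,\dots,v_K\}}\big|(T/\omega_n)^{1/2}\Delta_Ar-DG_n(a_{v_1},\dots,a_{v_K})\big|^2\overset p\to0 .$$

The same two properties let us approximate $DG_n$ in mean square, to any accuracy, by a step function on finitely many fixed product boxes with $O_p(1)$ coefficients. This works for both the empirical laws and their limits. It follows that
$$\sum_{|A|=K}(\Delta_Ar)(\Delta_Ar)'=\omega_n\{\mathcal Q(G_n)+o_p(1)\}.$$
The same argument applied to $\sum_vr(v)$ gives the formula for $\hat\beta$.

It remains to show that $\sum_{|A|=K}(\Delta_Au^0)(\Delta_Ar)'=o_p(s\sqrt{\omega_n})$. By (A.4), $\sum_{|A|=K}|\Delta_Au^0|^2\le C/T$. If $Ts^2\to\infty$, Cauchy–Schwarz suffices.

For independent cells we have $s\asymp T^{-1/2}$. By the step function approximation, it suffices to show that
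$$\max_{S_1,\dots,S_K}\Big|\sum_{A\in S_1\times\dots\times S_K}\Delta_Au^0\Big|=o_p(1),$$
where $S_k$ ranges over subsets of the $k$th index set. By (A.4), each sum is a linear combination of the $Z_c(\theta)$ with coefficients $O(1/T)$. Hoeffding's inequality and a union bound over the $2^n$ choices bound the maximum by $O_p(\sqrt{n/T})$. ∎

*Proof of Theorem 2.* Assumptions 1 and 2 hold. So (a) implies (b) and (c), by Theorem 1 and (A.13).

Suppose (a) fails, with exponent $\gamma$. Take $\delta=s/\sqrt n$. This is a constant multiple of $N^{-(K+1)/2}$, and $s^2\asymp\delta^\gamma$.

**Step 1.** We choose a subsequence. There are $t_i\downarrow0$ with $\omega(t_i)\ge c_0t_i^\gamma$. Fix $\alpha\in(\gamma,2)$, and let $t_i^*$ maximize $\omega(t)/t^\alpha$ over $t\ge t_i$. The maxima diverge, so $t_i^*\to0$. Also
$$\omega(t_i^*)\ge c_0(t_i^*)^\alpha t_i^{\gamma-\alpha}\ge c_0(t_i^*)^\gamma.$$
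Choose sample sizes with $\delta/t_i^*\to1$. Along them,
$$\omega_n\ge c_0s^2,\qquad \omega(R\delta)\le CR^\alpha\omega_n\quad\text{for all }R\ge1. \tag{A.15}$$
In particular, $\bar\omega_n=O(\omega_n)$. By (A.1), the $C_n$ are locally bounded and equicontinuous. Passing to a further subsequence, we may assume that they converge.

Within each index set, the averages of $Z(\theta)$ over the cells of distinct entities are i.i.d. The central limit theorem therefore gives $\mu_k=N(0,K)$, and the fourth moment condition holds. Lemma 5 and (A.13) yield
$$(-1)^{K+1}(\tilde\Sigma-\Sigma_n)/\omega_n\overset d\to\mathcal Q(\mathbb G). \tag{A.16}$$

**Step 2.** We show that $\mathcal Q(\mathbb G)$ is almost surely positive and has unbounded support. Define
$$\nu(d\eta)=\frac1{2\pi\eta^2}\Big|\int e^{\mathrm i\eta y}d\psi(y)\Big|^2d\eta.$$
By Plancherel's theorem, $\omega(t)=\int2(1-\cos t\eta)\,\nu(d\eta)$. Splitting this integral at $|\eta|=1/(R\delta)$ gives
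$$\omega_n\le4\nu\{|\eta|>1/(R\delta)\}+2R^{-2}\omega(R\delta).$$
By (A.15), we can fix $R$ so large that $\nu\{|\eta|>1/(R\delta)\}\ge\omega_n/8$.

Let $\Lambda$ be the average of $D\mathbb G(a)$ over $a\in[-R,R]^K$. Let $g_n(y)$ be the average over the same cube of
$$\sum_J(-1)^{|J|}\psi\Big(y-\delta\sum_{k\in J}a_k\Big).$$
Then $\operatorname{Var}\Lambda=\lim H^{-2}\omega_n^{-1}Eg_n(Y_c-\theta)^2$. The $g_n$ vanish outside a fixed bounded interval, on which the error density is bounded below. Moreover,
$$\int g_n^2=\int\Big(1-\frac{\sin R\delta\eta}{R\delta\eta}\Big)^{2K}\nu(d\eta)\ge c_0\omega_n .$$
So $\Lambda$ is a nondegenerate normal variable. The densities of the $\mu_k$ are bounded below on $[-R,R]$, and Jensen's inequality gives $\mathcal Q(\mathbb G)\ge c_0\Lambda^2$.

Since $\Sigma_n/\omega_n$ is bounded, (A.16) now contradicts (b). For even $K$, it also shows that $\Pr(\tilde\Sigma<0)$ stays bounded away from zero along the subsequence. This contradicts (c). ∎

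For Remark 3, a change of scale gives $\omega(t)\sim c_pt^{2p-1}$ when $p<3/2$, and $\omega(t)=O(t^2\log(1/t))$ otherwise. For $p<3/2$, the integral defining $\omega$ concentrates near zero. Hence $C_n$ converges to a multiple of the fractional Brownian covariance with index $p-1/2$. When $K=2$ and $p\le7/6$, (A.15) and (A.16) hold along the full sequence, and $\omega_n/s^2$ is asymptotic to a constant times $N^{7/2-3p}$.

### A.4. Proof of Theorem 3

Here $n\Sigma_n\to\Sigma$, Assumption 2 holds, and $Ts^2\to\infty$. Take $\delta=1/n$. Since $\omega(t)=t$, we have $\omega_n=1/n$ and $\bar\omega_n=2/n$. Continuity of $f_c$ shows that $C_n$ converges to (2.2).

By (A.4), the variables $a_v=nu^0(v)$ are bounded. On the $k$th index set they differ from the i.i.d. variables $-L_{k,c}/\pi_k$ by $o(1)$ in mean square. Thus Lemma 5 applies with the stated $\mu_k$.

Combining it with Theorem 1(i) and (A.13) gives the joint limit. For $K=2$ we use $n/\sqrt T\to(\pi_1\pi_2)^{-1/2}$. The limit of $\ell(\theta)$ follows from the argument for (A.14), with $\bar V=\hat\theta-\theta-(1-1/n)\hat\beta$. ∎

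### A.5. Proof of Theorem 4

By definition, $x=H(u^0+e_1)$. Lemma 4 gives
$$\|H^{-1}x-u^0\|_K=o_p(s),\qquad \|u-H^{-1}x\|_1=o_p(s).$$
By (A.13), the eigenvalues of $\sum_vx(v)x(v)'$ are of exact order $s^2$ with probability tending to one. Cauchy–Schwarz then gives $\hat J=H^{-1}+o_p(1)$. It follows that
$$\Sigma^\dagger=\tilde\Sigma^0+o_p(s^2)=\Sigma_n+o_p(s^2).$$

Centering is an orthogonal projection, and $\sum_vu^0(v)=0$. Therefore $\sum_v|u(v)-\hat\beta/n-u^0(v)|^2=o_p(s^2)$. The argument for (A.14) now gives
$$\ell^\dagger(\theta)=(\hat\theta-\theta)'(\Sigma^\dagger)^{-1}(\hat\theta-\theta)+o_p(1).$$
The conclusion follows from (A.7) and (A.13). ∎
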